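# The Complexity of the DLV Language with Variables and Weak Constraints

Claude

*Autonomous unpublished manuscript*

The kernel language of DLV is function-free disjunctive logic programming with weak constraints. Leone et al. proved that cautious reasoning over its ground programs is $\Delta_3^P$-complete. They estimated that variables raise the complexity by one exponential, which gives $\mathrm{EXP}^{\Sigma_2^P}$.

This paper removes the restriction to ground programs. We keep their semantics, in which the universe consists of the constants of the program and every violated ground instance of a weak constraint is charged. We prove that brave and cautious reasoning are complete for $\mathrm P^{\mathrm{NEXP}^{\mathrm{NP}}}$, which sharpens the exponential estimate. Under any fixed bound $a\ge2$ on predicate arities they are complete for $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$, even for normal programs.

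Both results are part of a classification of all fragments defined by an arity bound (at least two, or none) and two graph classes closed under topological minors. One class restricts the variable graphs of rules, and the other those of weak constraints. If distinct weak constraints share no ground instance, the $\Delta_3^P$ bound for disjunctive programs holds when both classes have bounded treewidth. Unless the Polynomial Hierarchy collapses, it holds in no other case. The classification also covers head-cycle free programs, normal programs, and answer set checking.

## 1. INTRODUCTION

Disjunctive logic programming under the answer set semantics describes the solutions of a problem by rules. Weak constraints [Buccafurri et al. 2000] add costs, so that only the cheapest answer sets are retained. Together they form the kernel language of the DLV system [Leone et al. 2006].

For ground programs, the complexity of this language is known. The main complexity theorem of Leone et al. [2006, Theorem 4.8] states that cautious reasoning is $\Delta_3^P$-complete, matching the result of Buccafurri et al. for brave reasoning. Their Theorems 4.11 and 4.14 treat head-cycle free (HCF) programs and answer set checking. Later work classified ground programs without weak constraints by the shape of their rules [Truszczyński 2011], and combined weak constraints with quantifiers over answer sets [Mazzotta et al. 2024; Cuteri et al. 2026].

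Programs are normally written with variables. Without weak constraints, brave reasoning is then NEXP-complete for normal programs and $\mathrm{NEXP}^{\mathrm{NP}}$-complete for disjunctive ones [Eiter et al. 1997; Dantsin et al. 2001]. Leone et al. [2006, Section 4.5] indicate that the same shift applies with weak constraints. This takes $\Delta_2^P$ to $\mathrm{EXP}^{\mathrm{NP}}$ and $\Delta_3^P$ to $\mathrm{EXP}^{\Sigma_2^P}$; see also [Faber et al. 2008]. The work closest to ours is that of Eiter et al. [2007] on bounded predicate arities. They obtain $\Sigma_2^P$ and $\Sigma_3^P$ without weak constraints, and report $\Delta_3^P$ and $\Delta_4^P$ with them.

We determine the exact complexity under the semantics of Leone et al. Our contributions are as follows.

(1) We lower the bound for the full kernel language and prove the new bound tight. Brave and cautious reasoning are $\mathrm P^{\mathrm{NEXP}^{\mathrm{NP}}}$-complete, and $\mathrm P^{\mathrm{NEXP}}$-complete for HCF or normal programs. The exponential-time bounds above are therefore not tight unless they coincide with these classes.

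(2) We show that, under every fixed arity bound $a\ge2$, reasoning is $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Hardness needs only ground rules and one non-ground weak constraint. Thus, when each violated ground instance is charged, bounded arity does not keep reasoning in the Polynomial Hierarchy (PH), unless PH collapses.

(3) We classify all fragments given by an arity bound $2\le a\le\infty$ and two classes of variable graphs closed under topological minors. Theorem 3.12 does this for programs whose weak constraints have no common instances, and contains the ground results above as a special case. Theorem 4.1 gives the classification without that assumption.

(4) We determine the effect of omitting weights and levels. We also show that the exponential-time bounds become tight once the language is extended by an integer range specified in binary.

The proofs use several established ideas. These are lexicographic maximization of oracle answers [Krentel 1988], saturation [Eiter and Gottlob 1995], the datalog simulation of Turing machines [Dantsin et al. 2001], and the encoding of an NP test in a rule body [Eiter et al. 2007; Bichler et al. 2016]. Tree decompositions of rules were used by Morak and Woltran [2012], and treewidth is the known dividing line for counting homomorphisms [Dalmau and Jonsson 2004].

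Section 2 recalls the language. Section 3 proves the classification, Section 4 treats three variants, and Section 5 concludes.

## 2. CORE LANGUAGE

### 2.1 Syntax

A term is a constant or a variable, and integers are written in binary. A *rule* $r$ has the form

$$A_1\vee\dots\vee A_i\ \leftarrow\ A_{i+1},\dots,A_j,\ \mathrm{not}\,A_{j+1},\dots,\mathrm{not}\,A_k .$$

The three groups of atoms are denoted $H(r)$, $B^+(r)$ and $B^-(r)$. A rule with an empty head is an *integrity constraint*. A *weak constraint* is an expression ${:}{\sim}\ \varphi.\ [w:l]$, where $\varphi$ is a rule body. The weight $w$ and the level $l$ are positive integers or variables.

A *program* $\mathcal P$ is a finite set of rules and weak constraints. All of them must be *safe*: every variable occurs in a positive body atom other than a comparison. Rules without "not" are *positive*, rules without disjunction are *normal*, and positive rules with exactly one head atom are *definite*.

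Our upper bounds allow comparisons and strong negation. Comparisons are evaluated on each ground instance. Strongly negated atoms are treated as atoms, and the resulting consistency test is left implicit. Our lower bounds use neither feature. Until Section 4.3, no built-in introduces new constants.

### 2.2 Semantics

The universe $U_{\mathcal P}$ is the set of constants in $\mathcal P$, with one added if there are none. The program $Ground(\mathcal P)$ is the set of all expressions obtained by substituting elements of $U_{\mathcal P}$ for variables. Instances whose weight or level is not a positive integer are discarded. Different substitutions for the variables of one weak constraint give different expressions.

Let $M$ be a set of ground atoms. The *reduct* with respect to $M$ is obtained by deleting the ground rules with $B^-(r)\cap M\ne\emptyset$ and erasing the negative bodies of the others. We call $M$ a *candidate* if it is a minimal model of this reduct.

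The cost $cost_\ell(M)$ is the total weight of the ground weak constraints of level $\ell$ whose bodies are true in $M$. The *optimal answer sets* are the candidates whose cost vectors are lexicographically least, with higher levels compared first. This is the order induced by the objective function of Leone et al.

EXAMPLE 2.1. The weak constraint ${:}{\sim}\ e(X,Y),e(Y,Z),e(Z,X).\ [1:1]$ charges one unit for each closed walk of length three in the relation $e$.

A program is *head-cycle free* if its ground atoms can be ranked so that two conditions hold in every ground rule. No positive body atom ranks above a head atom, and distinct head atoms have distinct ranks. We use two results of Ben-Eliyahu and Dechter [1994] on HCF programs.

(H1) The candidates are preserved by *shifting*. This replaces each disjunctive ground rule by one normal rule per head atom, with the other head atoms moved to the negative body.

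(H2) A model $M$ of the rules is a candidate iff its atoms can be listed so that each $A\in M$ has a ground rule $r$ with $H(r)\cap M=\{A\}$, $B^-(r)\cap M=\emptyset$, and all of $B^+(r)$ listed before $A$.

## 3. THE COMPLEXITY OF PROGRAMS WITH VARIABLES

We first fix the complexity classes, fragments and problems. We then prove the lemmas for membership and hardness, and combine them in Theorem 3.12. The results are tabulated in Section 3.6.

### 3.1 A Reminder of Complexity Classes

EXP and NEXP refer to time $2^{\mathrm{poly}(n)}$. Completeness refers to polynomial-time many-one reductions. We use that every $\#\mathrm P$ function is computable in polynomial time with a PP oracle, and that $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ [Toda 1991].

We need the following normal forms. In each, $V$ is a deterministic machine running in time polynomial in its entire input, and $u,y,z$ range over $\{0,1\}^N$. For a suitable polynomial $q$, we have $N=q(|v|)\ge1$, except that $N=2^{q(|v|)}$ for the two exponential classes.

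(Q1) For $K$ in NP or NEXP: $v\in K$ iff $\exists u$: $V(v,u)$ accepts.

(Q2) For $K$ in $\Sigma_2^P$ or $\mathrm{NEXP}^{\mathrm{NP}}$: $v\in K$ iff $\exists u\forall y$: $V(v,u,y)$ accepts.

(Q3) For $K$ in $\Sigma_2^P$: $v\in K$ iff $\exists u\forall z$: $V(v,u,z)$ rejects.

(Q4) For $K$ in $\Sigma_3^P$: $v\in K$ iff $\exists u\forall y\exists z$: $V(v,u,y,z)$ accepts.

These are standard. In (Q2), for instance, $u$ holds a computation together with certificates for its positive oracle answers, and $y$ ranges over possible refutations of its negative answers.

Torán [1991] proved that $\mathrm{NP}^{\mathrm{PP}}=\exists\cdot\mathrm{C_=P}$. Thus, for $K\in\mathrm{NP}^{\mathrm{PP}}$, there is a polynomial-time machine $V_0$ such that $v\in K$ iff, for some $u$, $V_0(v,u,\cdot)$ accepts exactly half of $\{0,1\}^N$.

We apply the usual squaring device. Let $V$ accept a pair $z\in\{0,1\}^{2N}$ iff $V_0$ gives the same verdict on both components. If $V_0$ accepts $s$ strings, then the number of pairs accepted by $V$ is

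$$s^2+(2^N-s)^2=2^{2N-1}+2(s-2^{N-1})^2 .$$

This gives the last normal form.

(Q5) For $K$ in $\mathrm{NP}^{\mathrm{PP}}$: for all $v$ and $u$, $V(v,u,z)$ accepts at least $2^{2N-1}$ strings $z\in\{0,1\}^{2N}$, and $v\in K$ iff equality holds for some $u$.

### 3.2 Relevant Fragments

The *variable graph* of a rule or weak constraint has its variables as vertices. Two distinct variables are adjacent if they occur in a common atom. A ground expression has the null graph, which has no vertices.

Call a class of graphs *closed* if it contains the null graph and is closed under isomorphism and topological minors. Examples are all nonempty minor-closed classes and the graphs of maximum degree at most $d$. A closed class is *narrow* if it has bounded treewidth, and *wide* otherwise.

A wide closed class contains every planar graph $G$ of maximum degree at most three. Indeed, every graph of sufficiently large treewidth has $G$ as a minor [Robertson and Seymour 1986], and a minor of maximum degree at most three is a topological minor [Diestel 2017, Section 1.7].

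DEFINITION 3.1. A program is *separated* if no two distinct weak constraints in it have a common ground instance. Let $\mathcal R,\mathcal W$ be closed classes and let $2\le a\le\infty$. The fragment $\mathrm{DLV}(\mathcal R,\mathcal W,a)$ consists of the separated programs in which all rules have variable graphs in $\mathcal R$, all weak constraints have variable graphs in $\mathcal W$, and all predicates have arity at most $a$.

Every ground program is separated. Hence the ground programs form the fragment in which $a=\infty$ and both classes contain only the null graph.

DEFINITION 3.2. A fragment has *type IV* if $\mathcal R$ contains all graphs and $a=\infty$. Any other fragment has

- *type I* if $\mathcal R$ and $\mathcal W$ are narrow;
- *type II* if $\mathcal R$ is wide and $\mathcal W$ is narrow;
- *type III* if $\mathcal W$ is wide.

We consider either all programs of a fragment or only its HCF programs. Table I assigns a *base class* $\mathcal C$ to each case.

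| Type | HCF programs | All programs |
|---|---|---|
| I | $\mathrm{NP}$ | $\mathrm{NP}^{\mathrm{NP}}$ |
| II | $\mathrm{NP}^{\mathrm{NP}}$ | $\mathrm{NP}^{\Sigma_2^P}$ |
| III | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| IV | $\mathrm{NEXP}$ | $\mathrm{NEXP}^{\mathrm{NP}}$ |

Table I. The Base Classes

### 3.3 Main Problems Considered

**Brave Reasoning** asks whether a given ground atom belongs to some optimal answer set of $\mathcal P$.

**Cautious Reasoning** asks whether it belongs to every optimal answer set of $\mathcal P$.

**Answer Set Checking** asks whether an explicitly listed set $M$ is an optimal answer set of $\mathcal P$.

The whole program is part of the input. It is promised to lie in the fixed fragment, and to be HCF where applicable.

### 3.4 Derivation of Upper Bounds

Instantiation can create exponentially many weak constraints, but it creates no new levels. The cost of a candidate therefore has only polynomially many bits.

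LEMMA 3.3. *Let $\mathcal P$ have length $n\ge2$, and let $\ell_0<\ell_1<\cdots$ be the positive integers occurring in it. Put*

$$h(M)=\sum_i 2^{3n^2 i}\,cost_{\ell_i}(M).$$

*Then $h(M)<2^{3n^3}$, and the optimal answer sets are the candidates that minimize $h$.*

PROOF. There are at most $n$ weak constraints, each has at most $n^n$ instances, and every weight is below $2^n$. The cost at any level is thus below $n^{n+1}2^n\le2^{3n^2}$. Every level in $Ground(\mathcal P)$ is one of the at most $n$ numbers $\ell_i$. So the cost vector is the expansion of $h(M)$ in base $2^{3n^2}$. □

LEMMA 3.4. *Fix $k$. Let $r$ be a rule or weak constraint of $\mathcal P$ whose variable graph has treewidth at most $k$. Impose on each atom occurrence in $r$ a polynomial-time condition on its ground instance. Then the substitutions satisfying all conditions can be counted in polynomial time.*

PROOF. This is the usual dynamic program. Compute a rooted tree decomposition of width at most $k$ [Bodlaender 1996]. The variables of an atom form a clique, so its condition can be assigned to a node whose bag contains them.

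Let $\sigma$ be an assignment to the bag of a node $t$. Put $F_t(\sigma)=0$ if $\sigma$ fails a condition assigned to $t$. Otherwise put

$$F_t(\sigma)=\prod_{t'\text{ child of }t}\ \sum_{\sigma'}F_{t'}(\sigma'),$$

where $\sigma'$ ranges over the assignments to the bag of $t'$ that agree with $\sigma$ on common variables. By induction, $F_t(\sigma)$ counts the extensions of $\sigma$ to the variables of the subtree at $t$ that satisfy the conditions in this subtree. The answer is the sum of the entries at the root. Each table has at most $|U_{\mathcal P}|^{k+1}$ entries, each of polynomial length. □

LEMMA 3.5. *For types I–III, write the base class as $\mathrm{NP}^{O}$, as in Table I, with $O$ empty for NP. Given $\mathcal P$ and $M$, one can compute $h(M)$ and decide whether $M$ is a candidate in polynomial time with oracle $O$.*

PROOF. *Cost.* Suppose that $\mathcal W$ is narrow. For each weak constraint, enumerate the values of its weight and level, and count the violated instances with these values by Lemma 3.4. Since $\mathcal P$ is separated, the contributions of different weak constraints add up. No oracle is needed.

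For arbitrary programs, separated or not, $cost_\ell(M)$ is a $\#\mathrm P$ function of $(\mathcal P,M,\ell)$. It counts the triples $(c,\sigma,i)$ such that:

- $c$ is a weak constraint, and its instance $c\sigma$ is violated and has level $\ell$;
- $i$ is a positive integer not exceeding the weight of $c\sigma$;
- $c\sigma$ is not an instance of a weak constraint listed before $c$.

The last condition is a polynomial-time matching test. So a PP oracle suffices for type III.

*Candidates.* For $M'\subseteq M$ and $A\in M$, consider two questions.

(a) Is there a ground rule $r$ with $B^+(r)\subseteq M'$, $B^-(r)\cap M=\emptyset$ and $H(r)\cap M'=\emptyset$?

(b) Is there a ground rule $r$ with $B^+(r)\subseteq M'$, $B^-(r)\cap M=\emptyset$ and $H(r)\cap M=\{A\}$?

Both are in NP. If $\mathcal R$ is narrow, both are in P by Lemma 3.4. For (b), try each head position as the one instantiated to $A$, and require every other head atom to equal $A$ or lie outside $M$.

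The set $M$ is a candidate iff (a) fails for $M'=M$ and holds for every $M'\subsetneq M$. This test is in co-NP for narrow $\mathcal R$, and in $\Pi_2^P$ in general.

For HCF programs, use (H2). Check that (a) fails for $M'=M$. Then start with $M'=\emptyset$, add atoms satisfying (b) for as long as possible, and check that $M$ is reached. This test is in P for narrow $\mathcal R$, and in $\mathrm P^{\mathrm{NP}}$ in general.

These bounds cover types I and II. Type III follows from $\Pi_2^P\subseteq\mathrm P^{\mathrm{PP}}$. □

LEMMA 3.6. *The following threshold problem is in the base class $\mathcal C$. Given $\mathcal P$, a binary integer $\theta$, and optionally a ground literal $A$ or $\mathrm{not}\,A$, decide whether some candidate $M$ has $h(M)\le\theta$ and satisfies the literal.*

PROOF. In types I–III there is a constant $d$ such that every head atom has at most $d$ distinct variables. Indeed, either $a$ is finite, or $\mathcal R$ omits a graph and hence all sufficiently large cliques. Every atom of a candidate is an instance of a head atom, and there are at most $n^{d+1}$ such instances. Guess $M$ among them and apply Lemma 3.5.

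In type IV, construct $Ground(\mathcal P)$, guess $M$, and compute $h(M)$ in exponential time. For HCF programs, the candidate test is polynomial in the size of the instantiation. In general it takes one NP query of exponential length. □

### 3.5 Derivation of Lower Bounds

All our reductions are built from one kind of object. It uses propositional atoms $b_j^0,b_j^1$ to represent the bits of a word $b\in\{0,1\}^m$.

DEFINITION 3.7. Let $K$ be a language, $x$ a binary word, and $m\ge0$. A *test* for $(K,x,m)$ consists of a set $Q$ of positive rules with nonempty heads, a safe body $\varphi$, and an integer $\kappa\ge0$. Writing $\pi(M)$ for the number of ground instances of $\varphi$ true in $M$, we require:

(T1) Every candidate $M$ of $Q$ satisfies $\pi(M)\ge\kappa$. It contains exactly one of $b_j^0,b_j^1$ for each $j\le m$, and so determines a word $b(M)$.

(T2) For each $b\in\{0,1\}^m$, we have $xb\in K$ iff some candidate $M$ has $b(M)=b$ and $\pi(M)=\kappa$.

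By safety, enlarging the universe changes neither the candidates nor $\pi$.

LEMMA 3.8. *Suppose that, for every $K\in\mathcal C$, tests can be computed in time polynomial in $|x|+m$, with $Q\cup\{{:}{\sim}\,\varphi.\,[1:1]\}$ in the fragment. Then, on that fragment, brave and cautious reasoning are $\mathrm P^{\mathcal C}$-hard and answer set checking is co-$\mathcal C$-hard. The reductions use only positive rules with nonempty heads, and they produce HCF programs if $Q$ is HCF.*

PROOF. *Reasoning.* Let $L$ be decided by a polynomial-time machine with an oracle in $\mathcal C$. We may assume that, on input $x$ and for every sequence of oracle answers, the machine respects its time bound and asks exactly $m-1$ queries, where $m=m(|x|)$.

Let $\hat x$ be a self-delimiting code of $x$. Let $K$ consist of the words $\hat xb$ with $|b|=m$ that have the following property: when the machine receives the answers $b_1,\dots,b_{m-1}$, every query answered 1 belongs to the oracle, and the output is $b_m$. Then $K\in\mathcal C$, since a nondeterministic machine of the kind defining $\mathcal C$ can verify the positive answers one after another.

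Let $b^*$ consist of the correct answers followed by the correct output. It is the lexicographically greatest $b$ with $\hat xb\in K$. To see this, let another such $b$ first differ from $b^*$ at position $j$. Then $j<m$, and both runs ask the same $j$th query. If $b_j=1$, this query belongs to the oracle and so $b^*_j=1$, a contradiction.

Take a test for $(K,\hat x,m)$ and add to $Q$ the weak constraints

$${:}{\sim}\ \varphi.\ [1:m+1]\qquad\qquad {:}{\sim}\ b_j^0.\ [1:m+1-j]\quad(1\le j\le m).$$

Since $\hat xb^*\in K$, the least cost at the top level is $\kappa$. By (T2), the candidates attaining it represent exactly the words $b$ with $\hat xb\in K$. The remaining levels select $b^*$. Hence optimal answer sets exist. All of them contain $b_m^1$ if $x\in L$, and none does otherwise.

*Checking.* Let $K\in\mathcal C$ and take a test for $(K,x,0)$. Introduce fresh atoms $on$ and $\mathit{off}$. Add $on$ to the body of every rule of $Q$, facts included. Then add

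$$on\vee \mathit{off}.\qquad {:}{\sim}\ on,\varphi.\ [1:2]\qquad {:}{\sim}\ \mathit{off}.\ [\kappa:2]\qquad {:}{\sim}\ \mathit{off}.\ [1:1],$$

omitting the constraint of weight $\kappa$ if $\kappa=0$. One candidate is $\{\mathit{off}\}$, with cost vector $(\kappa,1)$. The others are the sets $M\cup\{on\}$ for the candidates $M$ of $Q$, with cost vectors $(\pi(M),0)$. By (T1) and (T2), $\{\mathit{off}\}$ is optimal iff $x\notin K$.

Both programs are separated. The additions are propositional, so the programs stay in the fragment. In the second one, ranking $on$ below all other atoms preserves head-cycle freeness. □

To construct tests we use saturation, in the following form. Let $E_\exists$ and $E_\forall$ be disjoint finite sets. Let $Q$ be a ground program consisting of

- the facts $e^0\vee e^1$ for $e\in E_\exists\cup E_\forall$;
- a set $D$ of definite rules, none of which has an atom $e^0$ or $e^1$ as its head;
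- the rules $e^0\leftarrow acc$ and $e^1\leftarrow acc$ for $e\in E_\forall$.

A truth assignment $\varepsilon$ *selects* the atoms $e^{\varepsilon(e)}$. For assignments $\varepsilon$ to $E_\exists$ and $\eta$ to $E_\forall$, let $LM(\varepsilon,\eta)$ be the least model of $D$ containing the selected atoms.

LEMMA 3.9. *Every candidate of $Q$ contains exactly one of $e^0,e^1$ for each $e\in E_\exists$. Some candidate contains $acc$ and the atoms selected by $\varepsilon$ iff $acc\in LM(\varepsilon,\eta)$ for all $\eta$. If $E_\forall=\emptyset$, the candidates are exactly the sets $LM(\varepsilon,\emptyset)$.*

PROOF. Define $LM^*(\varepsilon,\eta)$ like $LM(\varepsilon,\eta)$, but using all definite rules of $Q$. Each of these sets is a model of $Q$, and every model of $Q$ contains one of them. So the candidates are the minimal sets among them. On $E_\exists$, the set $LM^*(\varepsilon,\eta)$ contains only the atoms selected by $\varepsilon$. Sets with different $\varepsilon$ are therefore incomparable. This proves the first and last claims.

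Let $S(\varepsilon)$ be the least model of $D$ containing the atoms selected by $\varepsilon$ and both atoms for every $e\in E_\forall$. It includes every $LM(\varepsilon,\eta)$. If $acc\in LM(\varepsilon,\eta)$, then $LM^*(\varepsilon,\eta)=S(\varepsilon)$. Otherwise $LM^*(\varepsilon,\eta)=LM(\varepsilon,\eta)$.

Thus $S(\varepsilon)$ is the only possible candidate for $\varepsilon$ that contains $acc$. If every $LM(\varepsilon,\eta)$ contains $acc$, then $S(\varepsilon)$ is a candidate. If some $LM(\varepsilon,\eta)$ does not, then either $acc\notin S(\varepsilon)$ or that set is a model of $Q$ strictly contained in $S(\varepsilon)$. □

We also use the standard computation tableau of a machine $V$ from (Q1)–(Q5), taken to have one tape. For any $T$ above a suitable polynomial in the input length of $V$, the tableau has rows and columns $0,\dots,T$ and entries in a fixed alphabet $\Gamma$. It has the following properties.

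- Columns $0$ and $T$ contain the symbol $\#$.
- Between these borders, row $0$ contains a start symbol, the input blocks $xb,u,y,z$ with separators, and blanks. Blocks that $V$ does not use are omitted.
- Each inner entry of a later row is $\delta(\alpha,\beta,\gamma)$, where $\alpha,\beta,\gamma$ are the three entries above it and $\delta:\Gamma^3\to\Gamma$ is fixed.
- The machine accepts iff entry $(T,1)$ is a distinguished symbol $\top$.

Given $x$ and $m$, each column of row $0$ either has a *fixed* symbol or carries one bit of $b$, $u$, $y$ or $z$.

LEMMA 3.10. *Tests as required in Lemma 3.8 exist for types I and IV. For the HCF column of Table I they can be chosen HCF.*

PROOF. Use (Q1) for the HCF column and (Q2) for the other. Take $T=2^k-1$, where $k$ is polynomial in $|x|+m$ for type IV and logarithmic in it for type I. Represent row and column numbers by $k$-tuples of bits. Below, $I,J,J',S,S'$ are $k$-tuples of variables.

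Start with the facts $bit(0)$ and $bit(1)$. Define the successor relation by the rules

$$next(\bar X,0,1^i;\ \bar X,1,0^i)\leftarrow bit(X_1),\dots,bit(X_{k-i-1})\qquad(0\le i<k),$$

where $\bar X=X_1,\dots,X_{k-i-1}$, and $1^i,0^i$ denote repeated constants. Every interval $\Lambda\subseteq[0,T]$ is a union of at most $2k$ sets, each consisting of all tuples with a given prefix. So a predicate $in_\Lambda$ for it can be defined by at most $2k$ definite rules over $bit$.

Write $in_u$ and $in_y$ for the predicates of the blocks $u$ and $y$, and $p_j$ for the column of $b_j$. The fixed columns split into polynomially many intervals, each carrying one symbol. Add the following rules, for $t\in\{0,1\}$, $j\le m$ and $\alpha,\beta,\gamma\in\Gamma$:

$$
\begin{array}{l}
b_j^0\vee b_j^1.\qquad u^0(I)\vee u^1(I)\leftarrow in_u(I).\qquad y^0(I)\vee y^1(I)\leftarrow in_y(I).\\[3pt]
c_t(0,p_j)\leftarrow b_j^t.\qquad c_t(0,I)\leftarrow u^t(I).\qquad c_t(0,I)\leftarrow y^t(I).\\[3pt]
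c_\gamma(0,I)\leftarrow in_\Lambda(I).\qquad\text{(for each fixed interval $\Lambda$ with symbol $\gamma$)}\\[3pt]
c_{\#}(S,0)\leftarrow in_{[0,T]}(S).\qquad c_{\#}(S,T)\leftarrow in_{[0,T]}(S).\\[3pt]
c_{\delta(\alpha,\beta,\gamma)}(S',J)\leftarrow next(S;S'),\,next(I;J),\,next(J;J'),\\
\qquad\qquad\qquad\qquad\ c_\alpha(S,I),\,c_\beta(S,J),\,c_\gamma(S,J').\\[3pt]
acc\leftarrow c_\top(T,1).\qquad y^t(I)\leftarrow acc,\,in_y(I).
\end{array}
$$

For (Q1), omit all rules mentioning $y$. Let $\varphi$ be $\mathrm{not}\,acc$, and let $\kappa=0$.

The predicates $bit$, $next$ and $in_\Lambda$ are defined by definite rules that depend on no other predicates. They have their intended extensions in every candidate. After they are evaluated, the instantiation has the form in Lemma 3.9, where $E_\exists$ holds the bits of $b,u$ and $E_\forall$ those of $y$.

By induction on rows, the least model for given $b,u,y$ contains $c_\gamma(s,i)$ iff entry $(s,i)$ of the tableau is $\gamma$. It therefore contains $acc$ iff $V$ accepts. Lemma 3.9 now gives (T1) and (T2).

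For (Q1) the program is HCF. Give rank 0 to the atoms over $bit$, $next$ and $in_\Lambda$, rank 1 to those over $b_j^0,u^0$, rank 2 to those over $b_j^1,u^1$, and rank 3 to the rest.

This settles type IV, since the program has polynomial size and $\varphi$ is ground. For type I, every rule has at most $5k$ variables, so the instantiation over $\{0,1\}$ has polynomial size. Use this instantiation, with its atoms renamed to propositional ones. □

LEMMA 3.11. *Tests as required in Lemma 3.8 exist for types II and III. For the HCF column of Table I they can be chosen HCF.*

PROOF. Take $V$ from (Q3), (Q4) or (Q5), so that $T$ is polynomial. We construct one body whose true instances correspond to the accepted strings $z$.

Use a constant for each triple $\tau=(\tau_1,\tau_2,\tau_3)\in\Gamma^3$. Include the facts

$$
\begin{array}{ll}
eq(\tau,\tau)&\text{for all }\tau,\\
hor(\tau,\tau')&\text{if }(\tau_2,\tau_3)=(\tau_1',\tau_2'),\\
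ver(\tau,\tau')&\text{if }\tau_2'=\delta(\tau),\\
\mathit{left}(\tau)&\text{if }\tau_1=\#,\\
right(\tau)&\text{if }\tau_3=\#,\\
\mathit{fin}(\tau)&\text{if }\tau_2=\top.
\end{array}
$$

For each inner column $i$, define a unary predicate $init_i$ as follows.

- If the column has a fixed symbol $\gamma$, include the facts $init_i(\tau)$ with $\tau_2=\gamma$.
- If it carries a bit of $z$, include the facts $init_i(\tau)$ with $\tau_2\in\{0,1\}$.
- If it carries a bit $e$ of $b$, $u$ or $y$, include $e^0\vee e^1$ and the rules $init_i(\tau)\leftarrow e^t$ with $\tau_2=t\in\{0,1\}$.

Call this ground program $Q_0$. Take variables $X_{s,i},X'_{s,i}$ for $0\le s\le T$ and $1\le i<T$. Let $\varphi_V$ be the conjunction of all the following atoms whose indices are in range:

$$
\begin{array}{c}
eq(X_{s,i},X'_{s,i}),\qquad hor(X'_{s,i},X_{s,i+1}),\qquad ver(X'_{s,i},X_{s+1,i}),\\[3pt]
\mathit{left}(X_{s,1}),\qquad right(X_{s,T-1}),\qquad init_i(X_{0,i}),\qquad \mathit{fin}(X_{T,1}).
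\end{array}
$$

Its variable graph arises from a grid by splitting each vertex into two adjacent ones. One keeps the left and upper edges, and the other keeps the right and lower edges. The graph is planar and has maximum degree at most three, so it belongs to every wide closed class. All arities are at most two.

Fix $b,u,y$, and consider an instance of $\varphi_V$ that is true in the corresponding candidate of $Q_0$. The atoms $eq$, $hor$, $\mathit{left}$ and $right$ force the triples of each row to be the consecutive windows of a unique word of length $T+1$ bordered by $\#$. The atoms $init_i$ force the first word to be the initial row for some $z$. The atoms $ver$ determine all later words, and $\mathit{fin}$ requires acceptance. Conversely, each accepting tableau gives one true instance. Hence

$$\#\{\text{true instances of }\varphi_V\}=\#\{z: V\text{ accepts}\}.\tag{1}$$

*Type II, HCF programs.* Use (Q3). Let $Q=Q_0\cup\{acc\leftarrow\varphi_V\}$, $\varphi=acc$ and $\kappa=0$. There is one candidate for each $b,u$. By (1), it has $\pi=0$ iff $V$ rejects every $z$.

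*Type II, all programs.* Use (Q4). Add to $Q_0$ the rule $acc\leftarrow\varphi_V$, and the rules $e^0\leftarrow acc$ and $e^1\leftarrow acc$ for each bit $e$ of $y$. Let $\varphi=\mathrm{not}\,acc$ and $\kappa=0$. By Lemma 3.9 and (1), a candidate with given $b,u$ and $\pi=0$ exists iff for every $y$ some $z$ is accepted.

*Type III.* Use (Q5). Let $Q=Q_0$, $\varphi=\varphi_V$ and $\kappa=2^{2N-1}$. There is one candidate for each $b,u$, and (1) turns (Q5) into (T1) and (T2).

In the first and third cases the program is HCF. Give rank 1 to the atoms $e^0$, rank 2 to the atoms $e^1$, and rank 3 to the rest. □

We can now prove the main result.

THEOREM 3.12. *Let $\mathcal R,\mathcal W$ be closed graph classes and let $2\le a\le\infty$. Consider all programs, or all HCF programs, of the separated fragment $\mathrm{DLV}(\mathcal R,\mathcal W,a)$, and let $\mathcal C$ be the base class from Table I. Then:*

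(1) *Brave and cautious reasoning are $\mathrm P^{\mathcal C}$-complete.*

(2) *Answer set checking is co-$\mathcal C$-complete.*

*Hardness holds for programs with positive rules and no integrity constraints. The results for HCF programs also hold for normal programs, with negation allowed.*

PROOF. *Membership.* By Lemma 3.3, $O(n^3)$ threshold queries decide whether a candidate exists and, if so, find the least value of $h$ by binary search. One more query asks whether a candidate of this value contains the given atom (for brave reasoning) or omits it (for cautious reasoning). All queries have polynomial length, and they are in $\mathcal C$ by Lemma 3.6.

A set $M$ fails to be an optimal answer set iff it is not a candidate or some candidate has value at most $h(M)-1$. In types I–III this condition is in $\mathcal C$ by Lemmas 3.5 and 3.6. In type IV, we can compute $h(M)$ and test whether $M$ is a candidate in deterministic exponential time, by instantiating $\mathcal P$ and enumerating the subsets of $M$. Lemma 3.6 then applies.

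*Hardness.* Combine Lemma 3.8 with Lemmas 3.10 and 3.11.

Normal programs are HCF, so they inherit the upper bounds. For the lower bounds, shift the HCF programs just constructed. The two atoms in each disjunctive head have different predicates, so shifting commutes with instantiation. It preserves safety, arities and variable graphs, and it preserves the candidates by (H1). □

### 3.6 Summary of Results and Discussion

| Type | Reasoning, HCF or normal | Reasoning, all | Checking, HCF or normal | Checking, all |
|---|---|---|---|---|
| I | $\Delta_2^P$ | $\Delta_3^P$ | co-NP | $\Pi_2^P$ |
| II | $\Delta_3^P$ | $\Delta_4^P$ | $\Pi_2^P$ | $\Pi_3^P$ |
| III | $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ | co-$\mathrm{NP}^{\mathrm{PP}}$ | co-$\mathrm{NP}^{\mathrm{PP}}$ |
| IV | $\mathrm P^{\mathrm{NEXP}}$ | $\mathrm P^{\mathrm{NEXP}^{\mathrm{NP}}}$ | co-NEXP | co-$\mathrm{NEXP}^{\mathrm{NP}}$ |

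Table II. Completeness Results for $\mathrm{DLV}(\mathcal R,\mathcal W,a)$

Row I extends Theorems 4.8, 4.11 and 4.14(2),(3) of Leone et al. to programs whose instantiation may be exponentially large. With arbitrary disjunction, reasoning in every other row is $\Delta_4^P$-hard. Unless PH collapses, type I is thus exactly the range of the $\Delta_3^P$ bound among these fragments.

Each further row has its own source of complexity. In row II it is the search for an applicable instance of a rule. The reasoning classes here are those of Eiter et al. [2007]. We obtain them with a single non-ground rule, whose graph is planar and of maximum degree three.

In row III it is the counting of violated instances. Counting subsumes the minimality test, so disjunction adds nothing.

In row IV it is the exponential size of the candidates. The number of optimization steps nevertheless remains polynomial. This is where the exponential shift overestimates. The class $\mathrm P^{\mathrm{NEXP}}$ equals exponential time with polynomially many NP queries [Hemachandra 1989; Malizia 2024], whereas $\mathrm{EXP}^{\mathrm{NP}}$ allows exponentially many. For answer set checking, row IV confirms the class co-$\mathrm{NEXP}^{\mathrm{NP}}$ stated by Leone et al.

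## 4. VARIANTS OF THE LANGUAGE

Call a closed class *finite* if its graphs have a bounded number of vertices, and *infinite* otherwise. An infinite closed class contains all edgeless graphs.

### 4.1 Overlapping Weak Constraints

Since $Ground(\mathcal P)$ is a set, an instance shared by several weak constraints is charged once. This moves one boundary of the classification.

THEOREM 4.1. *If programs need not be separated, Theorem 3.12 holds after replacing "narrow" and "wide" by "finite" and "infinite" in the conditions on $\mathcal W$ in Definition 3.2.*

PROOF. *Membership.* Separation was used only for the polynomial-time computation of costs in Lemma 3.5. If $\mathcal W$ is finite, all ground weak constraints can be listed in polynomial time.

*Hardness.* The reductions for types I, II and IV use ground weak constraints and still apply. For type III, take $V$ from (Q5). The usual encoding of a circuit with gate variables $g$ gives a CNF $\psi(b,u,z,g)$ without tautological clauses and with the following property. For each $b,u,z$, it has exactly one satisfying $g$ if $V$ rejects, and none if $V$ accepts. Let $e_1,\dots,e_r$ be its variables.

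If $e_i$ belongs to $b$ or $u$, let $Q$ contain $e_i^0\vee e_i^1$ and $p_i(t)\leftarrow e_i^t$ for $t=0,1$. Otherwise let it contain the facts $p_i(0)$ and $p_i(1)$. This program is ground and HCF.

For each clause, form the body $p_1(t_1),\dots,p_r(t_r)$. If $e_i$ occurs in the clause, $t_i$ is the value that falsifies its literal. Otherwise $t_i$ is the variable $X_i$. All these bodies have edgeless graphs.

In the candidate for $b,u$, their distinct true instances correspond to the extensions of $b,u$ that falsify $\psi$. The number of these is

$$2^{|z|+|g|}-2^{|z|}+\#\{z:V\text{ accepts}\}.$$

Take this number as $\pi$, and put $\kappa=2^{|z|+|g|}-2^{|z|}+2^{2N-1}$. Then (T1) and (T2) hold. The proof of Lemma 3.8 applies with the weak constraint for $\varphi$ replaced by one for each body, all with the same weight and level. □

In particular, row IV of Table II holds for the entire kernel language, and row III holds for all its programs of arity at most $a$, for each fixed $a\ge2$.

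### 4.2 Programs without Weights and Levels

For ground programs, omitting weights and levels leaves only logarithmically many oracle calls [Buccafurri et al. 2000]. Variables can restore the full complexity. Write $\mathrm P^{\mathcal C[\log]}$ for polynomial time with $O(\log n)$ queries to $\mathcal C$.

THEOREM 4.2. *In the setting of Theorem 3.12, require all weak constraints to carry $[1:1]$. Then brave and cautious reasoning are $\mathrm P^{\mathcal C}$-complete if $\mathcal W$ is infinite, and $\mathrm P^{\mathcal C[\log]}$-complete if $\mathcal W$ is finite.*

PROOF. *Membership.* If $\mathcal W$ is finite, the cost is polynomially bounded, so binary search uses $O(\log n)$ queries. Otherwise Theorem 3.12 applies.

*Hardness.* In the reasoning part of Lemma 3.8, the same order on candidates is given by the single cost

$$2^m\pi(M)+\sum_{j:\ b_j^0\in M}2^{m-j}.$$

It therefore suffices to simulate weights of the form $2^i$ with $i\le m$.

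If $\mathcal W$ is infinite, add facts $d(0),d(1)$ for a fresh predicate $d$, and append $d(Z_1),\dots,d(Z_i)$ to the body, with fresh variables. This adds only isolated vertices. The graph remains edgeless or, in type III, planar of maximum degree three.

If $\mathcal W$ is finite, the type is not III, and all the weak constraints are ground. For a language in $\mathrm P^{\mathcal C[\log]}$ we can take $m=O(\log|x|)$. Use $2^i$ copies of the constraint, each extended by its own fresh propositional atom, which is added as a fact. Both constructions preserve separation. □

### 4.3 Integer Ranges

The DLV system also offers a bounded range of integers. To model it, let a program specify a number $max$ in binary. Add $0,\dots,max$ to the universe, and allow a built-in successor predicate $succ$ on these numbers. There can now be exponentially many levels, so Lemma 3.3 no longer applies.

THEOREM 4.3. *With this extension, and with no restriction on arities or variable graphs, brave and cautious reasoning are $\mathrm{EXP}^{\Sigma_2^P}$-complete. For HCF programs they are $\mathrm{EXP}^{\mathrm{NP}}$-complete.*

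PROOF. *Membership.* The instantiation still has exponential size. Apply the ground case of Theorem 3.12 to it.

*Hardness.* Take an exponential-time machine with an oracle in NP or $\Sigma_2^P$. We may assume that it asks exactly $m-1$ queries and runs in time polynomial in $m$, where $m=2^{p(|x|)}$ for a polynomial $p$. Define $K$ as in Lemma 3.8. The words $\hat xb$ have length at least $m$, so $K$ is in NP or $\Sigma_2^P$, respectively.

Use the non-ground program of Lemma 3.10 for $K$, with $k$ polynomial in $|x|$. Treat the block $b$ as an interval, exactly like $u$, with predicates $b^0(I)$ and $b^1(I)$. The program then has size polynomial in $|x|$. Put $max=T+2$ and add

$$
\begin{array}{l}
lev(T,1).\qquad lev(I,Z')\leftarrow next(I;J),\,lev(J,Z),\,succ(Z,Z').\\[3pt]
{:}{\sim}\ \mathrm{not}\,acc.\ [1:T+2]\qquad\quad {:}{\sim}\ b^0(I),\,lev(I,Z).\ [1:Z]
\end{array}
$$

The first argument of $lev$ is a tuple of bits, and the second is an integer. Column $i$ receives level $T+1-i$. As in Lemma 3.8, the top level enforces $\hat xb\in K$, and the other levels select $b^*$. So the atom $b^1(p_m)$ is a brave consequence iff the machine accepts $x$, and likewise a cautious one. Giving rank 3 to the atoms over $lev$ preserves head-cycle freeness. □

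## 5. CONCLUSION

We have extended the complexity analysis of DLV with weak constraints from ground programs to programs with variables. For the kernel language, reasoning is $\mathrm P^{\mathrm{NEXP}^{\mathrm{NP}}}$-complete, and under any fixed arity bound of at least two it is $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Among the separated fragments considered here, and unless PH collapses, the ground bound $\Delta_3^P$ for disjunctive programs survives exactly when rules and weak constraints both have bounded treewidth.

The classification leaves open graph classes that are not closed under topological minors. It also leaves open the boundary for weak constraints that are charged once per tuple of selected terms, as in the ASP-Core-2 language.
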